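# Fixed-time input-to-state stabilization of linear parabolic equations with unknown coefficients and Dirichlet boundary disturbances in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fixed-time input-to-state stabilization of linear parabolic equations on a bounded smooth domain of any dimension. The coefficients are time-independent and unknown, apart from an ellipticity constant and bounds on their norms. The control acts on an arbitrary open part of the boundary, the state is measured with noise on an arbitrary open subset, and in-domain and Dirichlet boundary disturbances are present. For every prescribed time, we construct one output feedback controller with memory under which all these equations are globally fixed-time input-to-state stable, with common gains. This follows from an equivalence. A family of linear systems with uniformly analytic semigroups and uniformly compact input maps admits such a controller for every prescribed time if and only if it is uniformly null controllable and uniformly final-state observable in every time. The main tool is a binomial probing signal, which identifies the plant as accurately as desired through bounded noise and leaves a uniformly bounded state behind. For a scalar input the gains can be taken linear. An example shows that, for general families with infinitely many inputs, they cannot.

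## 1. Introduction

Coron and Nguyen [2] used backstepping to stabilize 1-D parabolic equations in finite time. Later work gave explicit time-varying kernels [4], output feedback [14], and interior feedback in higher dimensions [17]. In parallel, input-to-state stability (ISS) became the standard way of measuring the effect of boundary disturbances on parabolic equations [7].

The two properties were combined by Han et al. [6] for in-domain disturbances, and by Zheng and Zhu [20] for unstable 1-D equations with Dirichlet boundary disturbances. The controller of [20] makes the disturbed system ISS and the disturbance-free system fixed-time stable. That paper leaves open the stronger property of *fixed-time ISS*: after the prescribed time, the state should be bounded by the disturbances alone, however large the initial datum was. A Lyapunov theory of finite-time ISS in infinite dimensions is given in [15]. Prescribed-time ISS of finite-dimensional systems under delayed output feedback is studied in [19].

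All these controllers use the exact coefficients of the plant. If the plant is known and memory is allowed, fixed-time ISS can be obtained by alternately observing the state and applying a null control. The dependence on the model is serious, however. A model error $\eta$ leaves a terminal state of order $\eta\|u_0\|$, so an arbitrarily small error destroys the property. Adaptive boundary control [8,13] handles unknown coefficients, but gives asymptotic or exponential convergence. Finitely many finite-dimensional plants can be stabilized simultaneously by periodic compensation [9], but unknown coefficient functions range over an infinite-dimensional set.

In this paper we show that a priori bounds can replace the model. The results are the following.

1. For a family of linear systems satisfying the analyticity and compactness conditions (A1)–(A2) below, a common fixed-time ISS controller exists for every prescribed time if and only if the family is uniformly null controllable and uniformly final-state observable in every time (Theorem 1).
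2. If, in addition, the input is scalar, the gains can be taken linear (Theorem 2).
3. These theorems apply to second-order parabolic equations in any dimension, with unknown time-independent coefficients satisfying known bounds (Corollary 1). In particular, they settle the problem left open in [20] for controllers with memory.

To our knowledge, these results are new.

The main difficulty is identification. To bring a state of size $\alpha$ into a fixed ball, the controller needs a model with error $O(1/\alpha)$. In dimension two or more it must test infinitely many input directions in a fixed time, through noise. Stronger excitation improves the model, but it normally also enlarges the state that has to be removed. We avoid this conflict by probing with the alternating binomial coefficients $(-1)^k\binom nk$. After the probe, the response is an $n$th difference of an analytic function, so it is exponentially small. During the probe, the response stays bounded as $n\to\infty$ only if the impulse response tends to zero. Applied to the difference of two models, this gives any desired accuracy at no cost in the remaining state.

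Several ingredients are borrowed. The splitting $u=v+w$ is adapted from [20]. Testing different directions on successive time intervals, and separating the responses by analyticity, comes from single-measurement inverse problems [10]. The link between high-order differences and analyticity is classical [1]. Our model fit is of set-membership type [12]. Computing a control by matching a past and a terminal output window follows data-driven control [3,16]; see [11] for an infinite-dimensional version of Willems' fundamental lemma.

Section 2 formulates the problem and collects preliminaries. Section 3 presents the controllers and the main results, which are proved in Section 4. Section 5 contains an example on the limits of the results, and Section 6 concludes.

**Notation.** All signals are measurable and locally essentially bounded. For a signal $\phi$ and an interval $I$, let $\|\phi\|_I:=\operatorname{ess\,sup}_{t\in I}\|\phi(t)\|$. In a convolution, functions of time are extended by zero. A hat on a scalar function denotes its Laplace transform. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. A nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0+)=0$ has, for every $\varepsilon>0$, the class-$\mathcal K$ majorant
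$$s\mapsto \frac1s\int_s^{2s}\phi(r)\,dr+\frac{\varepsilon s}{2+2s}.\tag{1}$$

## 2. Problem setting and preliminaries

### 2.1. Problem setting

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set with smooth boundary. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $\omega\subset\Omega$ be nonempty and open. Consider
$$
\begin{aligned}
u_t&=\operatorname{div}(a(x)\nabla u)+b(x)\cdot\nabla u+c(x)u+f &&\text{in }\Omega\times(0,\infty),\\
u&=\mathbf 1_\Gamma U+d_0&&\text{on }\partial\Omega\times(0,\infty),\\
u(0)&=u_0\in L^2(\Omega),\qquad y=u|_\omega+\nu .
\end{aligned}\tag{2}
$$
The control $U$ takes values in $L^2(\Gamma)$. The disturbances $f$, $d_0$ and the noise $\nu$ take values in $L^2(\Omega)$, $L^2(\partial\Omega)$ and $L^2(\omega)$, respectively, and no bound on them is known. For $\Lambda\geq1$, let $\mathcal F_\Lambda$ be the family of all systems (2) in which $a$ is a symmetric matrix and
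$$a\ge\Lambda^{-1}I,\qquad \|a\|_{C^1(\overline\Omega)},\ \|b\|_{C^1(\overline\Omega)},\ \|c\|_{L^\infty(\Omega)}\le\Lambda .$$
The equations of [20] correspond to $\Omega=\omega=(0,1)$, $\Gamma=\{1\}$, $b=0$ and $\nu=0$.

We work in a more general setting. Fix real separable Hilbert spaces $\mathcal U$ and $\mathcal Y$ and an orthonormal basis $(e_j)$ of $\mathcal U$. Let $P_n$ be the orthogonal projection onto the span of the $e_j$ with $j\le n$. A *plant* is a system
$$\dot u=Au+BU+Dd,\qquad y=Cu+\nu,\tag{3}$$
where $A$ generates an analytic semigroup $S$ on a real Hilbert space $X$, and $C\in\mathcal L(X,\mathcal Y)$. The operators $B$ and $D$ map $\mathcal U$ and a Hilbert space of disturbances, respectively, boundedly into the dual of the domain of $A^*$. The state and disturbance spaces may vary with the plant. Spaces are complexified when time is complex.

A family $\mathcal F$ of plants is called *parabolic* if it satisfies the following two conditions.

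**(A1)** There are $M\ge1$, $\sigma\in[0,1)$ and $\theta\in(0,\pi/2)$ such that, with
$$\Sigma:=\{z\neq0:|\arg z|<\theta\},\qquad m(r):=(1+r^{-\sigma})e^{Mr},$$
every plant satisfies, for $z\in\Sigma$,
$$\|C\|\le M,\qquad\|S(z)\|\le Me^{M|z|},\qquad \|S(z)B\|,\ \|S(z)D\|\le M\,m(|z|).$$

**(A2)** There are numbers $\mu_n\to0$ such that every plant satisfies
$$\int_0^1\|S(t)B(I-P_n)\|\,dt\le\mu_n .$$

Condition (A2) follows from (A1) if $\dim\mathcal U<\infty$. By (A1), the mild solution
$$u(t)=S(t)u_0+\int_0^tS(t-s)\big(BU(s)+Dd(s)\big)\,ds$$
is continuous in $X$. Moreover, for every sufficiently large $K$, depending only on $M$ and $\sigma$,
$$\|C\|\le K,\qquad\|u(t)\|\le K\big(\|u(s)\|+\|U\|_{(s,t)}+\|d\|_{(s,t)}\big),\quad 0\le t-s\le1.\tag{4}$$
A solution with $d=0$ is called a *trajectory*. By Fubini's theorem, an integral of time shifts of trajectories is again a trajectory, whose input is the same integral of the inputs.

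Uniform null controllability and uniform final-state observability mean the following.

**(C)** For every $h>0$ there is $K$ such that, for every plant and every $u_0$, some control with $\|U\|_{(0,h)}\le K\|u_0\|$ steers $u_0$ to $0$ at time $h$.

**(O)** For every $h>0$ there is $K$ such that $\|S(h)u_0\|\le K\|CS(\cdot)u_0\|_{(0,h)}$ for every plant and every $u_0$.

A *controller* is a causal map $y\mapsto U$ for which the closed loop has exactly one solution, for every plant in $\mathcal F$ and all $u_0,d,\nu$. Put $\delta(t):=\|d\|_{(0,t)}+\|\nu\|_{(0,t)}$. A controller makes $\mathcal F$ *fixed-time ISS in time $T$* if there are $\beta,\gamma\in\mathcal K$ such that, for every plant and all $u_0,d,\nu$,
$$\|u(t)\|\le\beta(\|u_0\|)\,\mathbf 1_{[0,T)}(t)+\gamma(\delta(t)),\qquad t\ge0,\tag{5}$$
and $\|U(t)\|$ obeys the same bound for almost every $t$.

Estimate (5) implies both of the dual properties of [6,20]. Indeed, $\mathbf 1_{[0,T)}(t)\le e^{T-t}$, and without disturbances and noise $u(t)=0$ for all $t\ge T$. A continuous decay factor, as in [15], is obtained by designing for the time $T/2$, because $\mathbf 1_{[0,T/2)}(t)\le2(1-t/T)_+$.

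### 2.2. Preliminaries

We use the standard observability inequalities that follow from global Carleman estimates. The Carleman weights are built from the geometry, and the coefficients enter the constants only through the stated bounds. Let $\mathbf n$ denote the outer unit normal.

**Lemma 1** ([5]; see also [18]). *Let $a$ be symmetric, with $a\ge\Lambda^{-1}I$ and $\|a\|_{C^1},\|b\|_{L^\infty},\|c\|_{L^\infty}\le\Lambda$. For every $h>0$ there is $K=K(\Omega,\Gamma,\omega,\Lambda,h)$ such that every solution of*
$$\psi_t=\operatorname{div}(a\nabla\psi)+b\cdot\nabla\psi+c\psi,\qquad\psi|_{\partial\Omega}=0,\qquad\psi(0)\in H^2\cap H^1_0,$$
*satisfies*
$$\|\psi(h)\|_{L^2(\Omega)}\le K\|\psi\|_{L^2(\omega\times(0,h))},\qquad \|\psi(h)\|_{L^2(\Omega)}\le K\|a\nabla\psi\cdot\mathbf n\|_{L^2(\Gamma\times(0,h))}.$$

In the next two proofs, $\lesssim$ hides constants that do not depend on the plant or on the data.

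**Lemma 2.** *The family $\mathcal F_\Lambda$ is parabolic and satisfies (C) and (O).*

*Proof.* Take $X=L^2(\Omega)$, $\mathcal U=L^2(\Gamma)$, $\mathcal Y=L^2(\omega)$ and $d=(f,d_0)$. Let $A$ be the Dirichlet realization of the operator in (2). Both $A$ and $A^*$ have domain $H^2\cap H_0^1$. The transposition solution of (2) is the mild solution of (3) with
$$B^*\psi=-(a\nabla\psi\cdot\mathbf n)|_\Gamma,\qquad D^*\psi=(\psi,\,-a\nabla\psi\cdot\mathbf n).$$

The forms of the operators $A$ are uniformly sectorial, so $\|S(z)\|\le e^{M|z|}$ in a common sector. After shrinking the sector and enlarging $M$, Cauchy's formula and elliptic regularity give
$$\|S(z)^*\psi\|_{H^2}\lesssim(1+|z|^{-1})e^{M|z|}\|\psi\|.$$
The trace inequality $\|\nabla\psi\|_{L^2(\partial\Omega)}\lesssim\|\psi\|_{L^2}^{1/4}\|\psi\|_{H^2}^{3/4}$ then yields (A1) with $\sigma=3/4$.

For fixed $t>0$, all the operators $B^*S(t)^*$ map the unit ball into the restrictions to $\Gamma$ of one bounded subset of $H^{1/2}(\partial\Omega)$. This set is relatively compact in $L^2(\Gamma)$. Hence $\sup_{\mathcal F_\Lambda}\|S(t)B(I-P_n)\|\to0$, and dominated convergence gives (A2).

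Property (O) follows from Lemma 1 by density. To prove (C), put $\tau=h/2$ and, for $\psi$ in the domain of $A^*$,
$$\psi_1=\frac1\tau\int_0^\tau S(s)^*\psi\,ds,\qquad\psi_2=\int_0^\tau\Big(1-\frac s\tau\Big)S(s)^*\psi\,ds .$$
Then $\psi=\psi_1-A^*\psi_2$. Since $\|A^*S(\tau)^*\|\lesssim1$, Lemma 1 for the adjoint equation gives
$$\|S(h)^*\psi\|\lesssim\sum_{i=1}^2\|S(\tau)^*\psi_i\|\lesssim\sum_{i=1}^2\|B^*S(\cdot)^*\psi_i\|_{(0,\tau)}\lesssim\int_0^h\|B^*S(t)^*\psi\|\,dt .$$
This inequality implies (C) by the Hahn–Banach theorem. ∎

The next lemma is needed only for scalar inputs.

**Lemma 3.** *Let $\mathcal U=\mathbb R$, and assume (A1) and (C). For every $h>0$ there is $K$ such that each plant admits a linear map $\mathcal N:X\times\mathbb R\to H^1(0,h)$ with the following property. The control $V=\mathcal N(u_0,\lambda)$ steers $u_0$ to $0$ at time $h$, and*
$$V(0)=\lambda,\qquad V(h)=0,\qquad\|V'\|_{L^2}\le K(\|u_0\|+|\lambda|).$$

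*Proof.* Put $\tau=h/4$. Let $V$ pass linearly from $\lambda$ to $0$ on $[0,\tau]$ and vanish on $[\tau,2\tau]$. By analyticity, the state $u_1$ at time $2\tau$ satisfies $\|u_1\|+\|Au_1\|\lesssim\|u_0\|+|\lambda|$.

By (C), there are trajectories $z_1,z_2$ that start at $u_1$ and $Au_1$ and vanish for $t\ge2\tau$, with inputs supported in $[\tau,2\tau]$ and of size $\lesssim\|u_0\|+|\lambda|$. Set
$$z(t)=\int_0^\tau\Big[\frac1\tau z_1(t+s)-\Big(1-\frac s\tau\Big)z_2(t+s)\Big]ds .$$
Then $z(2\tau)=0$, and integration by parts gives $z(0)=u_1$. The input of $z$ vanishes at $0$ and at $2\tau$. It is a sum of convolutions of bounded functions with kernels of bounded variation, so its Lipschitz constant is $\lesssim\|u_0\|+|\lambda|$. Use this input on $[2\tau,4\tau]$.

Thus a control with the required properties exists. The control of least $H^1$-norm with the given endpoint values that steers $u_0$ to $0$ depends linearly on $(u_0,\lambda)$. ∎

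## 3. Control design

Let $\mathcal F$ be a parabolic family satisfying (C) and (O). We treat two cases.

**Case I.** The input space $\mathcal U$ is arbitrary. Put $h:=T/7$.

**Case II.** $\mathcal U=\mathbb R$. Put $h:=T/10$.

A controller for one time also serves for every larger time, so we assume $T\le1$. Fix $K\ge1/h$ such that (4), (C), (O) and, in Case II, Lemma 3 hold for this $h$.

Each control law is described on $[0,T]$ and is repeated with period $T$, using only the measurements of the current period. In each phase the control is determined by data recorded before that phase, so the closed loop has a unique solution. When a minimizer is not unique, any fixed selection may be used.

### 3.1. Two lemmas on binomial probes

This subsection serves Case I. Let $\mathcal H$ be the set of holomorphic functions $\kappa:\Sigma\to\mathbb C$ with $|\kappa(z)|\le m(|z|)$. For $0<L\le1$ and $n\ge1$, put $\ell:=\frac18L\sin\theta$ and $\tau:=\ell/n$, and define
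$$\pi_{n,L}:=\sum_{k=0}^n(-1)^k\binom nk\mathbf 1_{[k\tau,(k+1)\tau)} .$$
This function is supported in $[0,2\ell]\subset[0,L/4]$ and is bounded by $2^n$. The following lemma is the key to the design.

**Lemma 4.**

(i) *For all $\kappa\in\mathcal H$, $n\ge1$ and $t\ge L$,*
$$|(\kappa*\pi_{n,L})(t)|\le 2^{-n}L^{1-\sigma}e^{M(t+1)} .$$

(ii) *Fix $L$. If $n_i\to\infty$, $\kappa_i\in\mathcal H$ and $\sup_i\|\kappa_i*\pi_{n_i,L}\|_{(0,L)}<\infty$, then $\kappa_i\to0$ locally uniformly in $\Sigma$.*

Divide $[2h,3h)$ into the slots $[t_j,t_{j+1})$, $j\geq1$, where $t_j:=3h-2^{1-j}h$. The $j$th slot has length $L_j:=2^{-j}h$ and is used to test the direction $e_j$. Define
$$p_n(t):=\sum_{j\le n}\pi_{n,L_j}(t-t_j)\,e_j+\sum_{j>n}\pi_{1,L_j}(t-t_j)\,e_j,\qquad K_0:=e^{2M}\sum_{j\ge1}2^{-j(1-\sigma)} .$$
Terms of $p_n$ with $j>\dim\mathcal U$ are omitted. We have $\|p_n(t)\|\le2^n$. For a unit vector $\xi\in X$, the function $M^{-1}\langle S(\cdot)Be_j,\xi\rangle$ belongs to $\mathcal H$. Summing Lemma 4(i) over the slots therefore gives
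$$\Big\|\int_{2h}^{3h}S(3h-s)Bp_n(s)\,ds\Big\|\le MK_0\qquad\text{for every plant and every }n.\tag{6}$$

A *model* is a pair of holomorphic functions $k_0:\Sigma\to\mathcal Y$ and $k:\Sigma\to\mathcal L(\mathcal U,\mathcal Y)$, real on $(0,\infty)$, such that
$$\|k_0(z)\|,\ \|k(z)\|\le M^2m(|z|),\qquad\int_0^1\|k(t)(I-P_n)\|\,dt\le M\mu_n\quad(n\ge1).$$
Here $k_0$ stands for a free response and $k$ for an impulse response. Let $\mathcal M$ be the convex set of all models. The output that a model predicts for the probe $p_n$ is
$$Y_n(k_0,k)(t):=k_0(t-h)+(k*p_n)(t),\qquad h<t<3h.$$
The worst error between two models whose predictions agree to within $r$ is
$$\eta_n(r):=\sup\Big\{\int_0^1\|k(t)\|\,dt:\ (k_0,k)\in\mathcal M-\mathcal M,\ \ \|Y_n(k_0,k)\|_{(h,3h)}\le r\Big\}.$$
This number is finite, is nondecreasing in $r$, and does not depend on the plant.

**Lemma 5.**

(i) *For every $n$, $\lim_{r\to0}\eta_n(r)=0$.*

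(ii) *$\lim_{n\to\infty}\eta_n(1)=0$.*

Thus, at a fixed noise level, the identification error tends to zero as $n$ grows, while the remaining state (6) stays bounded. Both lemmas are proved in Section 4.

### 3.2. Control design in Case I

Fix a design parameter $\varepsilon>0$ and put $K_1:=K^2(K+MK_0)$. For $\alpha\geq0$, let $n(\alpha)$ be the least $n$ such that
$$4K^2K_1\,\eta_n(1)\le\varepsilon(1+\alpha)^{-2}.\tag{7}$$
It exists by Lemma 5(ii), and it is nondecreasing in $\alpha$. The control vanishes outside $(2h,3h)\cup(5h,6h)$ and is computed in four steps.

*Step 1 (listening).* Set $\alpha:=2K\|y\|_{(0,h)}$. If $\alpha=0$, keep $U=0$ for the whole period.

*Step 2 (probing).* Apply $U=\alpha\,p_{n(\alpha)}$ on $(2h,3h)$.

*Step 3 (fitting).* Choose $(\bar k_0,\bar k)\in\mathcal M$ minimizing
$$J_1(k_0,k):=\|\alpha^{-1}y-Y_{n(\alpha)}(k_0,k)\|_{(h,3h)} .$$

*Step 4 (steering).* Among the inputs $V$ that vanish outside $(3h,4h)\cup(5h,6h)$ and are bounded by $K_1\alpha$, choose one minimizing
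$$J_2(V):=\|y-\bar k*V\|_{(4h,5h)}+\|\bar k*V\|_{(6h,7h)} .$$
Apply $U=V$ on $(5h,6h)$.

The part of $V$ on $(3h,4h)$ is never applied. It only represents the current state as the result of a past input.

Both minimization problems are convex, and both have solutions. By Montel's theorem, a diagonal argument and Fatou's lemma, $\mathcal M$ is sequentially compact for pointwise convergence in the weak and weak operator topologies. The admissible set in Step 4 is sequentially weak-$*$ compact. Under these convergences the predicted outputs converge weakly at every time, so $J_1$ and $J_2$ are lower semicontinuous.

**Theorem 1.** *For a parabolic family $\mathcal F$, the following statements are equivalent.*

(a) *For every $T>0$, some controller makes $\mathcal F$ fixed-time ISS in time $T$.*

(b) *$\mathcal F$ satisfies (C) and (O).*

*If (b) holds and $T\le1$, then Steps 1–4 define such a controller. It depends on $\mathcal F$ only through $M,\sigma,\theta,(\mu_n)$ and $K$. Moreover, there is $\gamma_0\in\mathcal K$ with $\gamma_0\le\varepsilon$ such that, for every plant and all $u_0,d,\nu$,*
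$$\|u(T)\|\le5K^4K_1\,\delta(T)+\gamma_0(\delta(T)).\tag{8}$$

The coefficient of $\delta(T)$ in (8) does not depend on $\varepsilon$. The terminal error is therefore linear in the disturbances, up to a term that is uniformly as small as desired and vanishes with them.

### 3.3. Control design in Case II

For a scalar input, one step input is a sufficient probe and no model has to be fitted. Set $\alpha:=4K^3\|y\|_{(0,h)}$ and apply
$$U=0\ \text{ on }[0,4h),\qquad U=\alpha\ \text{ on }[4h,8h).\tag{9}$$
Let $\mathcal G$ be the set of $g\in L^2(2h,5h)$ such that
$$\|g\|_{L^2}\le12K^2,\qquad\int_{2h}^{3h}g=1,\qquad g=0\ \text{on }(3h,4h),\qquad\int_{4h}^{5h}g=-1 .$$
It is nonempty because $K\ge1/h$. Choose $g\in\mathcal G$ minimizing
$$J_3(g):=\|y-g*y\|_{(7h,8h)}+\|g*y\|_{(9h,10h)} .$$
This functional uses $y$ only up to time $8h$. It is convex and continuous, and $\mathcal G$ is weakly compact, so a minimizer exists. Finally, apply
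$$U(t)=\alpha\int_0^{t-4h}g(r)\,dr,\qquad 8h\le t<10h.\tag{10}$$

**Theorem 2.** *Let $\mathcal U=\mathbb R$, let $\mathcal F$ be a parabolic family satisfying (C) and (O), and let $T\le1$. The controller (9)–(10) makes $\mathcal F$ fixed-time ISS in time $T$, with linear functions $\beta$ and $\gamma$. Moreover,*
$$\|u(T)\|\le51K^8\delta(T).\tag{11}$$

Combining both theorems with Lemma 2 gives the result for system (2).

**Corollary 1.** *For all $N\ge1$, $\Lambda\ge1$ and $T>0$ there is an output feedback controller, depending only on $\Omega,\Gamma,\omega,\Lambda$ and $T$, and there are $\beta,\gamma\in\mathcal K$, such that every system (2) in $\mathcal F_\Lambda$ satisfies*
$$\|u(t)\|_{L^2(\Omega)}\le\beta\big(\|u_0\|_{L^2(\Omega)}\big)\mathbf 1_{[0,T)}(t)+\gamma\big(\|f\|_{(0,t)}+\|d_0\|_{(0,t)}+\|\nu\|_{(0,t)}\big)$$
*for all $t\geq0$ and all $u_0,f,d_0,\nu$. The same bound holds for $\|U(t)\|_{L^2(\Gamma)}$ almost everywhere. If $\Omega=(0,1)$ and $\Gamma=\{1\}$, then $\beta$ and $\gamma$ can be taken linear.*

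**Remark 1.** The gains in Case I are obtained by compactness and are not explicit. The probe can also be much larger than the state. Theorem 1 is therefore a statement about what is achievable, and we make no claim of numerical efficiency. Section 5 shows that, at this level of generality, no controller avoids large transients or nonlinear gains.

## 4. Stability assessment

We first prove the two probing lemmas.

*Proof of Lemma 4.* (i) For $t\ge L$,
$$(\kappa*\pi_{n,L})(t)=\int_0^\tau\sum_{k=0}^n(-1)^k\binom nk\kappa(t-s-k\tau)\,ds .$$
The sum is an $n$th difference, so its modulus is at most $\tau^n\max_{[t-2\ell,t]}|\kappa^{(n)}|$. A closed disc of radius $2\ell$ centered in $[t-2\ell,t]$ lies in $\Sigma$, and $L/2\le|z|\le t+1$ on it. Hence $|\kappa|\le3L^{-\sigma}e^{M(t+1)}$ there. Cauchy's estimate gives
$$|(\kappa*\pi_{n,L})(t)|\le\tau\,\frac{n!}{(2n)^n}\,3L^{-\sigma}e^{M(t+1)} .$$
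Since $\tau\le L/8$ and $n!\le n^n$, this proves (i).

(ii) Suppose that $\kappa\in\mathcal H$ and $\|\kappa*\pi_{n,L}\|_{(0,L)}\le R$. No constant or threshold below depends on $\kappa$. We show that $\hat\kappa$ is exponentially small at frequencies of order $n$, and then propagate this to fixed frequencies.

By (i), $|(\kappa*\pi_{n,L})(t)|\le(R+e^M)e^{Mt}$ for all $t\geq0$. Since $\hat\pi_{n,L}(s)=s^{-1}(1-e^{-s\tau})^{n+1}$, we obtain
$$|\hat\kappa(s)|\,|1-e^{-s\ell/n}|^{n+1}\le(R+e^M)|s|,\qquad\operatorname{Re}s\ge M+1.\tag{12}$$

Put $s_0:=2(M+1)$. Rotating the path of the Laplace integral to the rays $\arg z=\pm\theta/2$ extends $\hat\kappa$ holomorphically to the sector $|\arg(s-s_0)|<(\pi+\theta)/2$. For each $s$ in this sector, $\operatorname{Re}(sz)\ge(M+1)|z|$ on one of the two rays. Hence
$$|\hat\kappa(s)|\le R_0:=\int_0^\infty(1+r^{-\sigma})e^{-r}\,dr$$
in the sector. With $q:=\pi/(\pi+\theta)<1$, the function
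$$F(\zeta):=R_0^{-1}\,\hat\kappa(s_0+\zeta^{1/q})$$
is holomorphic and bounded by $1$ in the half-plane $\Pi:=\{\operatorname{Re}\zeta>0\}$.

Let $\zeta_0:=\big((\tfrac12+i\pi)/\ell\big)^q$. Since $1+e^{-1/2}>1.6$, there is a closed disc $\Delta\subset\Pi$ centered at $\zeta_0$ on which
$$\operatorname{Re}\zeta^{1/q}>0,\qquad|1-\exp(-\ell\zeta^{1/q})|\ge1.6 .$$
For $\zeta\in\Delta$, take $s=s_0+n\zeta^{1/q}$ in (12). If $n$ is large, then $|1-e^{-s\ell/n}|\ge3/2$. As $|s|=O(n)$ and $\ln(3/2)>1/3$, it follows that, for large $n$,
$$|F(n^q\zeta)|\le e^{-n/3},\qquad\zeta\in\Delta .$$

Consider the Green function of $\Pi$,
$$E(\zeta):=\ln\Big|\frac{\zeta+\overline{\zeta_0}}{\zeta-\zeta_0}\Big|=\frac12\ln\Big(1+\frac{4\operatorname{Re}\zeta\,\operatorname{Re}\zeta_0}{|\zeta-\zeta_0|^2}\Big),\qquad E_0:=\max_{\partial\Delta}E .$$
The function $\ln|F(n^q\zeta)|+\frac{n}{3E_0}E(\zeta)$ is subharmonic in $\Pi\setminus\Delta$. Its upper limits are nonpositive on $\partial\Delta$, on the imaginary axis and at infinity. By the maximum principle it is nonpositive.

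Fix $\xi>0$ and take $\zeta=\xi n^{-q}$. For large $n$ this point lies outside $\Delta$, and $E(\zeta)$ is at least a positive multiple of $n^{-q}$. Hence there is $c_\xi>0$ such that
$$|F(\xi)|\le\exp(-c_\xi\,n^{1-q})\qquad\text{for large }n .$$

For the sequence in the statement, this shows that $\hat\kappa_i(s)\to0$ for every real $s>s_0$. By Montel's theorem, every subsequence of $(\kappa_i)$ has a further subsequence converging locally uniformly to some $\kappa\in\mathcal H$. Dominated convergence gives $\hat\kappa=0$ on $(s_0,\infty)$, so $\kappa=0$. ∎

*Proof of Lemma 5.* Let $(k_0^i,k^i)\in\mathcal M-\mathcal M$ satisfy $\|Y_{n_i}(k_0^i,k^i)\|_{(h,3h)}\le r_i$. For (i) we take $n_i=n$ and $r_i\to0$. For (ii) we take $n_i\to\infty$ and $r_i=1$. In both cases we must show that $\int_0^1\|k^i\|\to0$. For every $l$,
$$\int_0^1\|k^i(t)\|\,dt\le\sum_{j\le l}\int_0^1\|k^i(t)e_j\|\,dt+2M\mu_l .$$
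By dominated convergence, it suffices to prove that $\|k^i(t)e_j\|\to0$ for each $j$ and each $t>0$.

Let $\xi_i\in\mathcal Y$ be arbitrary real unit vectors, and set
$$\kappa_0^i:=\frac{\langle k_0^i,\xi_i\rangle}{2M^2},\qquad\kappa_j^i:=\frac{\langle k^ie_j,\xi_i\rangle}{2M^2}\quad(j\geq1).$$
These functions belong to $\mathcal H$. Since the $\xi_i$ are arbitrary, it suffices to prove that $\kappa_j^i\to0$ pointwise for each $j$. Let $\pi^i_l$ be the binomial signal that $p_{n_i}$ uses in slot $l$. Later slots do not affect earlier times, so
$$\Big|\kappa_0^i(t-h)+\sum_{1\le l\le j}(\kappa_l^i*\pi_l^i)(t-t_l)\Big|\le r_i,\qquad h<t<t_{j+1}.\tag{13}$$

(i) Here $\pi_l^i$ does not depend on $i$. From any subsequence, extract a further one along which $\kappa_l^i\to\kappa_l$ locally uniformly for every $l\geq0$. The limits satisfy (13) with right-hand side $0$.

On $(h,2h)$ only the first term is present, so $\kappa_0=0$ by analyticity. Suppose that $\kappa_0=\dots=\kappa_{j-1}=0$. The probe equals $1$ at the beginning of slot $j$, so (13) gives $\int_0^s\kappa_j=0$ for all small $s>0$. Hence $\kappa_j=0$. All subsequential limits vanish, which proves (i).

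(ii) Fix $j$. For large $i$ we have $\pi_j^i=\pi_{n_i,L_j}$. On slot $j$, the terms of (13) with $1\le l<j$ have total modulus at most $K_0$, by Lemma 4(i). Therefore
$$\|\kappa_j^i*\pi_{n_i,L_j}\|_{(0,L_j)}\le1+\max_{[h,2h]}m+K_0 .$$
Lemma 4(ii) gives $\kappa_j^i\to0$. ∎

The next two lemmas are used for both controllers.

**Lemma 6.** *Let $v$ and $z$ be trajectories of one plant on $[T-3h,T]$ with the same input, and let this input vanish on $(T-h,T)$. Then*
$$\|v(T)\|\le K^2\big(\|Cv-Cz\|_{(T-3h,T-2h)}+\|Cz\|_{(T-h,T)}\big).$$

*Proof.* The trajectory $v-z$ has zero input. Apply (O) to it on $(T-3h,T-2h)$, and then (4) up to time $T$. Apply (O) to $z$ on $(T-h,T)$, and add the two bounds. ∎

**Lemma 7.** *Suppose that a control law on $[0,T]$ vanishes on $(0,h)$ and satisfies, for all plants and data,*
$$\|U\|_{(0,T)}\le\chi\big(\|y\|_{(0,h)}\big),\qquad\|u(T)\|\le\gamma_1(\delta(T)),$$
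*with $\chi,\gamma_1\in\mathcal K$. Then its periodic repetition makes $\mathcal F$ fixed-time ISS in time $T$. If $\chi$ and $\gamma_1$ are linear, so are $\beta$ and $\gamma$.*

*Proof.* By (4), $\|y\|_{(0,h)}\le K^2(\|u_0\|+\delta(h))$. Put $\chi_1(r):=K(r+\chi(K^2r))$. In the first period, the state and the control at time $t$ are bounded by $\chi_1(\|u_0\|+\delta(t))$.

If $t$ lies in a later period, that period starts from a state of norm at most $\gamma_1(\delta(t))$. The state and the control are then bounded by $\chi_1(\gamma_1(\delta(t))+\delta(t))$. Take $\beta(r)=\chi_1(2r)$ and $\gamma(r)=\chi_1(2r+\gamma_1(r))$. ∎

In the remaining proofs we split the closed-loop solution on $[0,T]$ as $u=v+w$. Here $v$ is the trajectory with initial state $u_0$ and the control actually applied, and $w$ is the response to $d$ alone. Put $\rho:=K^2\delta(T)$. By (4) and (O),
$$\|w(T)\|\le K\delta(T),\qquad\|y-Cv\|_{(0,T)}\le\rho,\qquad\|v(h)\|\le K\big(\|y\|_{(0,h)}+\rho\big).\tag{14}$$

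*Proof of Theorem 1.* **(a) implies (b).** Take a controller for the time $T$. If $\|u_0\|=1$ and $d=\nu=0$, then $u(T)=0$ and $\|U\|_{(0,T)}\le\beta(1)$. Linearity of the plant gives (C) in time $T$.

Taking all data equal to zero shows that the controller maps $y=0$ to $U=0$. Now let $u_0$ be arbitrary, $d=0$ and $\nu=-CS(\cdot)u_0$. The closed-loop solution is then $u=S(\cdot)u_0$, $y=0$, $U=0$. So (5) gives
$$\|S(T)u_0\|\le\gamma\big(\|CS(\cdot)u_0\|_{(0,T)}\big).$$
Scaling $u_0$ gives (O) in time $T$, with constant $\gamma(1)$. Since $T$ is arbitrary, (b) holds.

**(b) implies (a).** Use the controller of Section 3.2. By (14), $\|v(h)\|\le\alpha/2+K\rho\le\max\{\alpha,2K\rho\}$. By (4) and (6),
$$\|v(3h)\|\le(K+MK_0)\max\{\alpha,2K\rho\}=K^{-2}K_1\max\{\alpha,2K\rho\}.\tag{15}$$
This bound does not involve the order of the probe. After time $3h$, the control is bounded by $K_1\alpha$.

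Suppose first that $\alpha\le2K\rho$. Then (4) and (15) give
$$\|v(T)\|\le4K^2K_1\rho.\tag{16}$$

Suppose next that $\alpha>2K\rho$. Then $\|v(h)\|\le\alpha$, so the true pair
$$k_0=\alpha^{-1}CS(\cdot)v(h),\qquad k=CS(\cdot)B$$
belongs to $\mathcal M$. It satisfies $J_1(k_0,k)\le\rho/\alpha$, and hence so does the minimizer. Consequently,
$$\eta:=\int_0^1\|\bar k(t)-k(t)\|\,dt\le\eta_{n(\alpha)}(2\rho/\alpha),\qquad2\rho/\alpha<1.\tag{17}$$

For an admissible $V$, let $z_V$ be the trajectory with input $V$ and $z_V(3h)=0$. Then $Cz_V=k*V$. Define the exact cost
$$J_2^0(V):=\|Cv-Cz_V\|_{(4h,5h)}+\|Cz_V\|_{(6h,7h)} .$$
By (14) and the definition of $\eta$, we have $|J_2(V)-J_2^0(V)|\le\rho+2K_1\alpha\eta$ for every admissible $V$.

Some admissible $V^*$ has $J_2^0(V^*)=0$. On $(3h,4h)$, let $V^*$ be the negative of a null control for $v(3h)$ given by (C). Then $z_{V^*}(4h)=S(h)v(3h)=v(4h)$, so $z_{V^*}=v$ on $[4h,5h]$. On $(5h,6h)$, let $V^*$ be a null control for $v(5h)$, so that $z_{V^*}=0$ on $[6h,7h]$. Both controls are bounded by $K^2\|v(3h)\|\le K_1\alpha$.

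The minimizer $V$ of Step 4 therefore satisfies $J_2^0(V)\le2\rho+4K_1\alpha\eta$. The trajectories $v$ and $z_V$ have the same input on $(4h,7h)$, and it vanishes on $(6h,7h)$. Lemma 6 gives
$$\|v(T)\|\le4K^2K_1(\rho+\alpha\eta).\tag{18}$$

It remains to bound $\alpha\eta$ uniformly in $\alpha$. Define the nondecreasing function
$$\phi(\rho):=4K^2K_1\sup_{\alpha>0}\ \alpha\,\eta_{n(\alpha)}\big(\min\{1,2\rho/\alpha\}\big).$$
By (7), the term with parameter $\alpha$, including the factor $4K^2K_1$, is at most $\varepsilon\alpha(1+\alpha)^{-2}$. Hence $\phi\le\varepsilon/4$. For $\lambda\ge1$, treating $\alpha\notin[1/\lambda,\lambda]$ and $\alpha\in[1/\lambda,\lambda]$ separately gives
$$\phi(\rho)\le\frac\varepsilon\lambda+4K^2K_1\lambda\max_{n\le n(\lambda)}\eta_n(2\lambda\rho).$$
Let $\rho\to0$ and then $\lambda\to\infty$. Lemma 5(i) yields $\phi(0+)=0$.

By (14) and (16)–(18), in all cases
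$$\|u(T)\|\le K\delta(T)+4K^4K_1\delta(T)+\phi(K^2\delta(T)).$$
Let $\gamma_0$ be the majorant (1) of $\phi(K^2\,\cdot)$. Then $\gamma_0\le\varepsilon$, and (8) follows.

Finally, $\|U\|_{(0,T)}\le\alpha\max\{2^{n(\alpha)},K_1\}$. The right-hand side is finite, is nondecreasing in $\alpha$, and tends to $0$ with $\alpha$. It therefore has a class-$\mathcal K$ majorant, and Lemma 7 completes the proof. ∎

*Proof of Theorem 2.* Since $T\le1$, we have $\|g\|_{L^1}\le\|g\|_{L^2}$. Hence
$$\|U\|_{(0,T)}\le12K^2\alpha=48K^5\|y\|_{(0,h)} .$$
By (14) and Lemma 7, it suffices to prove that $\|v(T)\|\le50K^6\rho$. If $\|y\|_{(0,h)}\le\rho$, then (4) and (14) give $\|v(T)\|\le K(2K+48K^5)\rho$, as required.

Assume now that $\|y\|_{(0,h)}>\rho$. Then $\|v(h)\|\le\alpha/(2K^2)$, and so
$$\|v\|_{(h,4h)}\le\frac\alpha{2K},\qquad\|v\|_{(h,8h)}\le2K\alpha.\tag{19}$$
For $g\in L^2(2h,5h)$, the function $g*v$ on $[6h,10h]$ uses $v$ only on $[h,8h]$. By (9), it is a trajectory with input $\alpha\int_0^{t-4h}g$.

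We construct $g^*\in\mathcal G$ such that
$$g^**v=v\ \text{ on }[7h,8h],\qquad g^**v=0\ \text{ on }[9h,10h].\tag{20}$$
Define an affine map $\Phi$ on $L^2(2h,5h)$ by setting, for $0<s<h$,
$$
\begin{aligned}
(\Phi g)(2h+s)&:=\alpha^{-1}\,\mathcal N\big((g*v)(6h)-v(6h),\,-\alpha\big)'(s),\\
(\Phi g)(3h+s)&:=0,\\
(\Phi g)(4h+s)&:=\alpha^{-1}\,\mathcal N\big(v(8h),\,\alpha\big)'(s).
\end{aligned}
$$
The value $(g*v)(6h)$ uses $v$ only on $[h,4h]$. By (19) and Lemma 3, $\Phi$ has Lipschitz constant at most $1/2$, and $\|\Phi0\|_{L^2}\le2K(2K+1)\le6K^2$. Its fixed point $g^*$ thus satisfies $\|g^*\|_{L^2}\le12K^2$. The endpoint conditions in Lemma 3 show that $g^*\in\mathcal G$.

On $(6h,7h)$, the input of $g^**v-v$ is $\mathcal N\big((g^**v)(6h)-v(6h),-\alpha\big)(t-6h)$. Hence $g^**v=v$ at time $7h$. Both trajectories have input $\alpha$ on $(7h,8h)$, so they agree there. On $(8h,9h)$ the input of $g^**v$ is $\mathcal N(v(8h),\alpha)(t-8h)$, and afterwards it is zero. This proves (20).

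Let $J_3^0$ be $J_3$ with $y$ replaced by $Cv$. Then $J_3^0(g^*)=0$, and $|J_3-J_3^0|\le(1+24K^2)\rho$ on $\mathcal G$. The minimizer $g$ therefore satisfies $J_3^0(g)\le50K^2\rho$. By (9) and (10), $v$ and $g*v$ have the same input on $(7h,10h)$, and it vanishes on $(9h,10h)$. Lemma 6 gives $\|v(T)\|\le50K^4\rho$. ∎

## 5. Example

This example shows that Theorem 2 does not extend to infinitely many inputs, and that (A2) cannot be omitted from Theorem 1.

Let $\mathcal U=\ell^2$ with its standard basis, let $X=\mathcal Y=\mathbb R$, and put $\lambda_n:=\ln\ln(n+2)>0$. Consider the plants
$$\dot u=-\lambda_nu+U_j,\qquad y=u+\nu,\qquad1\le j\le n,\quad n\ge1.\tag{21}$$
Conditions (A1) and (O) are immediate, and (A2) holds with $\mu_n=1/\lambda_{n+1}$. The control $U(t)=-h^{-1}u_0e^{-\lambda_nt}e_j$ gives (C). By Theorem 1, fixed-time ISS is achievable in every time.

**Proposition 1.** *If a controller makes the family (21) fixed-time ISS in time $T$, then there is $c_0>0$ such that*
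$$\gamma(s)\ge c_0|\ln s|^{-T}\ \text{ for small }s>0,\qquad\beta(r)\ge\exp(c_0r^{1/T})\ \text{ for large }r .$$
*If every $\lambda_n$ is replaced by $0$, then (A1), (C) and (O) still hold, but no controller makes the family fixed-time ISS in any time.*

*Proof.* Fix $r,s>0$ and put
$$n:=\big\lfloor T^2(\beta(r)+\gamma(s))^2/s^2\big\rfloor+1 .$$
Let $U$ be the controller's response to $y(t)=re^{-\lambda_nt}$. Define
$$Z_j(t):=\int_0^te^{-\lambda_n(t-t')}U_j(t')\,dt',\qquad\vartheta(t):=\min_{j\le n}\|Z_j\|_{(0,t)} .$$
For each $j\le n$, the function $u=y+Z_j$ is the closed-loop state of plant $(n,j)$ with $u_0=r$ and $\nu=-Z_j$. Choosing the minimizing index, we obtain $\|U\|_{(0,t)}\le\beta(r)+\gamma(\vartheta(t))$. For $t\le T$, the Cauchy–Schwarz inequality then gives
$$n\,\vartheta(t)^2\le T\int_0^t\|U\|^2\le T^2\big(\beta(r)+\gamma(\vartheta(t))\big)^2 .$$
By the choice of $n$, the value $\vartheta(t)=s$ is impossible. Since $\vartheta$ is continuous and starts at $0$, we have $\vartheta(T)<s$.

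For the minimizing index, (5) gives $|u(T)|\le\gamma(s)$. Hence $re^{-\lambda_nT}\le s+\gamma(s)$. If $\lambda_n=0$, this is false for large $r$, which proves the second assertion. Otherwise it yields
$$r\le(s+\gamma(s))\Big[\ln\Big(3+\frac{T^2(\beta(r)+\gamma(s))^2}{s^2}\Big)\Big]^T .$$
Taking $r=1$ and $s\to0$ gives the bound on $\gamma$. Taking $s=1$ and $r\to\infty$ gives the bound on $\beta$. ∎

## 6. Conclusion

For families of linear systems satisfying (A1) and (A2), uniform null controllability and uniform final-state observability in every time are necessary and sufficient for a common fixed-time ISS controller to exist for every prescribed time. As a consequence, parabolic equations in any dimension, with time-independent coefficients known only through a priori bounds, can be globally stabilized in a prescribed time from part of the boundary. The measurement may be local and noisy, and in-domain and Dirichlet boundary disturbances are allowed. With a scalar input the gains are linear.

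Two questions remain open. The family in Section 5 is not of the form (2), and we do not know whether $\mathcal F_\Lambda$ admits linear gains when $N\ge2$. The probing argument also relies on linearity and time invariance, so unknown nonlinear or time-varying terms will require another idea.
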